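# Nash Equilibrium Seeking for Unknown Linear Systems with Rejection of Predictable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregative games are considered in which each strategy is the output of a disturbed linear system. Cai et al. treated known systems with measured states, under a passivity condition and with known disturbance frequencies. We remove these requirements. A single randomized strategy-updating rule, depending only on the numbers of inputs and outputs, makes the strategies converge to the Nash equilibrium almost surely, with bounded states and inputs. The systems may be unstable, nonminimum phase and of unknown order. The disturbances may be almost periodic, or may come from unknown analytic exosystems, including chaotic ones. The rule works with perfect information, with imperfect information and any estimator time constant, and, for smooth costs, with cost measurements alone. Besides the existence of a compensating input, the only requirement on a disturbance is that, in the limit, the past of its observed effect determines the future. A converse theorem shows that this requirement is sharp.

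**Index Terms:** aggregative games, disturbance rejection, Nash equilibrium seeking, unknown linear systems.

## I. Introduction

In electricity markets and sensor networks, the players of a game are physical systems. Such a player cannot set its strategy directly. It has to steer an output to the Nash equilibrium (NE) while disturbances act on it.

Cai, Xiao, Wei, Yu and Fang [1] posed this problem for aggregative games of linear systems. Their Theorems 2 and 3 assert convergence to the NE with perfect and imperfect information, respectively. Each player measures its full state and knows its own matrices and those of a linear exosystem. The disturbance enters through the input, the analysis rests on passivity, and the estimator of the aggregate must be sufficiently fast.

Other work weakens some of these requirements. Disturbances from known exosystems are rejected for multi-integrators in [2], and quadratic games of linear systems are treated by output regulation in [3]. Uncertain linear exosystems are allowed for players of relative degree one in [4] and for integrator-type players in [5]. Bounded disturbances are handled adaptively for uncertain linear systems in [6], and by discontinuous state feedback for uncertain integrator chains in [7]. Wen et al. [8] feed measured actions back into the game, for known fully actuated systems.

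The closest result on unknown dynamics is that of Wang et al. [9]. It uses quadratic costs, offline input-state data, a feasible semidefinite program and a known exosystem. Unknown exosystems are left open there [9, Remark 3.3]. For a single plant, unknown linear exosystems are treated with the help of a plant model in [10], [11]. Learning from cost values is known for static games and for stable or simple dynamics [12]–[14].

This paper obtains exact NE seeking when neither the system nor the source of the disturbance is known. Its contributions are the following.

1) The convergence of strategies asserted in [1] is proved under the same assumptions on the game, by output feedback, for unknown stabilizable and detectable systems (Theorems 1 and 2). Gradients are evaluated only at the strategies actually played, so the players cannot solve the game in advance. No smallness condition is placed on the estimator.

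2) Linear exosystems are replaced by *predictable* signals. These include all sums of an almost periodic signal, an output of an analytic nonlinear exosystem with a compact trajectory closure, and a vanishing signal. Theorem 4 shows that predictability cannot be weakened for general linear systems.

3) For costs with Lipschitz gradients, convergence persists when each player observes only its own output and cost and does not communicate (Theorem 3).

Several ingredients are classical: switching through a dense list of controllers [15], [16], diminishing excitation [17], expanding truncations [18], forecasting by analogues [19], receding-horizon control without terminal constraints [20], and one-measurement gradient estimates [21]. Our notion of predictability is a single-signal version of determinism in topological dynamics [22]. The main difficulty in combining them is that forecasts become accurate only on fixed horizons and at an unknown rate, while each player's errors enter the other players' gradients.

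Section II collects preliminaries and Section III states the problem. Section IV gives the rule and its analysis. Section V contains examples, and Section VI concludes.

## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $A^+$ is the pseudoinverse. The symbols col and blk denote stacking and block diagonal matrices. The map $\mathrm{sat}_\rho$ is the projection onto the closed ball of radius $\rho$ about the origin. We write $(g*v)(t)=\int_0^tg(\tau)v(t-\tau)d\tau$. For $M\le\infty$, $\|f\|_{[M]}$ is the $L^2(0,M)$ norm, taken with the Frobenius norm for matrices. The letter $c$ denotes constants that may change from line to line.

### A. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, with neighbor sets $\mathcal N_i$ and Laplacian $L$. Let the columns of $Q$ be an orthonormal basis of the range of $L$. Then

$$\Xi=\begin{bmatrix}-I-L&-LQ\\Q^TL&0\end{bmatrix}$$

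is Hurwitz. Indeed, along $\dot q=\Xi q$ with $q=\mathrm{col}(q_1,q_2)$ we have $\frac{d}{dt}\|q\|^2\le-2\|q_1\|^2$, and $q_1\equiv0$ forces $q_2\equiv0$ because $LQ$ is injective.

### B. Predictable Signals

Let $w$ be bounded and uniformly continuous on $[0,\infty)$, and extend it by $w(0)$ to negative times. Its *limit set* $\mathcal L(w)$ consists of the locally uniform limits on $\mathbb R$ of $w(t_n+\cdot)$ with $t_n\to\infty$. Every such sequence of shifts has a convergent subsequence, by the Arzelà–Ascoli theorem.

**Definition 1.** The signal $w$ is *predictable* if any two elements of $\mathcal L(w)$ that agree on $(-\infty,0]$ are equal.

In the next two lemmas, $d$ is bounded and measurable.

**Lemma 1.** *Let $A_1$ and $A_2=A_1+YC$ be Hurwitz. Let $\dot x_j=A_jx_j+Ed$ and $w_j=Cx_j$ for $j=1,2$, with arbitrary initial states. If $w_1$ is predictable, so is $w_2$.*

**Proof.** The difference $\zeta=x_2-x_1$ satisfies $\dot\zeta=A_2\zeta+Yw_1=A_1\zeta+Yw_2$. Every $W_2\in\mathcal L(w_2)$ is part of a joint limit $(W_1,W_2)$ of shifts of $(w_1,w_2)$, and

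$$W_2(t)-W_1(t)=\int_0^\infty Ce^{A_2\tau}YW_1(t-\tau)d\tau=\int_0^\infty Ce^{A_1\tau}YW_2(t-\tau)d\tau .$$

By the second expression, the past of $W_2$ determines the past of $W_1$, and hence all of $W_1$. By the first, $W_1$ determines $W_2$. ∎

**Lemma 2.** *Suppose that $d=d_a+d_h+d_0$, where*

- *$d_a$ is a finite sum of Bohr almost periodic functions and bounded measurable periodic functions;*
- *$d_h$ has a bounded holomorphic extension to a half-strip $\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<b\}$;*
- *$d_0(t)\to0$.*

*If $A$ is Hurwitz and $\dot x=Ax+Ed$, then $Cx$ is predictable. The condition on $d_h$ holds if $d_h=U(\nu)$ and $\dot\nu=S(\nu)$, where $S,U$ are real analytic on an open set and $\nu$ stays in a compact subset of it.*

**Proof.** Along a subsequence, shifts of an almost periodic function converge uniformly (Bochner's theorem). Shifts of $d_h$ converge along a subsequence locally uniformly on the strip $|\operatorname{Im}t|<b$ (Montel's theorem). Convolution with the integrable kernel $Ce^{At}E$ preserves both classes and makes periodic functions continuous. Hence the difference of two elements of $\mathcal L(Cx)$ has the form $\alpha+\beta$, with $\alpha$ almost periodic and $\beta$ bounded and holomorphic on the strip.

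Suppose that $\alpha+\beta=0$ on $(-\infty,0]$. Choose $\tau_n\to\infty$ with $\alpha(\cdot-\tau_n)\to\alpha$ uniformly. Then $\alpha(t)=-\lim_n\beta(t-\tau_n)$ for every real $t$, so $\alpha$ is analytic by Montel's theorem. The identity theorem gives $\alpha+\beta\equiv0$.

For the last claim, $S$ and $U$ have bounded holomorphic extensions to a complex neighborhood of the compact set. Cauchy's existence theorem extends $\nu$, with values in this neighborhood, to discs of one fixed radius about all $t\ge0$. These extensions agree on overlaps. ∎

### C. Three Convergence Facts

**(F1)** Let $g$ decay exponentially. Let $r$ be constant on each $[n,n+1)$, with $r(n+1)-r(n)\to0$. If $v$ is locally bounded and $v-r\to0$, then $g*v-(\int_0^\infty g)r\to0$.

To see this, put $r=0$ at negative times. Then $\|r(t)-r(t-\tau)\|$ is at most $c(1+\tau)$ and tends to zero for each $\tau$, so dominated convergence applies.

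**(F2)** Put $\alpha_n=1/(n+1)$. If $\mu>0$ and $U_{n+1}\le(1-\mu\alpha_n)U_n+o(\alpha_n)$, then $\limsup U_n\le0$. This follows from $\sum\alpha_n=\infty$.

**(F3)** A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable [23, §12.13].

### D. Aggregative Games

Player $i$ has strategy $y_i\in\mathbb R^p$ and cost $J_i(y)=\tilde J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_jy_j$. Define

$$F_i(y_i,\eta_i)=(\nabla_{y_i}\tilde J_i+\nabla_\sigma\tilde J_i)(y_i,\eta_i),\qquad \phi_i(y)=\nabla_{y_i}J_i(y)=F_i(y_i,\sigma(y)),$$

and $\phi=\mathrm{col}(\phi_1,\dots,\phi_N)$. The assumptions on the game are those of [1].

**Assumption 1.** Each $\tilde J_i$ is continuously differentiable, and $J_i$ is convex in $y_i$.

**Assumption 2.** There are $\mu,\theta>0$ such that $(y-y')^T(\phi(y)-\phi(y'))\ge\mu\|y-y'\|^2$ for all $y,y'$, and each $F_i(y_i,\cdot)$ is $\theta$-Lipschitz.

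The game then has a unique NE $y^*$, which is the zero of $\phi$.

## III. Problem Formulation

The dynamics of player $i$ are

$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i,\tag{1}$$

where $u_i\in\mathbb R^{m_i}$ and $d_i$ is bounded and measurable. The player knows $m_i$ and $p$ and measures $y_i$. It knows nothing else about (1). The players share a clock. Initial states and disturbances are arbitrary, but do not depend on the players' random choices.

**Assumption 3.** For every $i$:

1) $(A_i,B_i)$ is stabilizable and $(A_i,C_i)$ is detectable;

2) $\begin{bmatrix}A_i&B_i\\C_i&0\end{bmatrix}$ has full row rank;

3) system (1) has a bounded solution $(x_i^\circ,u_i^\circ)$, from some initial state, with $C_ix_i^\circ\equiv0$.

The input in 3) is unknown and may depend on the future of $d_i$. If $E_i=B_i$, then 3) holds with $x_i^\circ=0$ and $u_i^\circ=-d_i$.

**Assumption 4.** For every $i$, the signal $C_i\varepsilon_i$ is predictable, where $\dot\varepsilon_i=(A_i-O_iC_i)\varepsilon_i+E_id_i$ and $O_i$ makes $A_i-O_iC_i$ Hurwitz.

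By Lemma 1, this does not depend on $O_i$ or $\varepsilon_i(0)$. It holds for every disturbance described in Lemma 2.

A rule *solves the NE seeking problem* if, for all initial states, the following holds almost surely: the inputs and the states of all differential equations in the loop are bounded, and $y(t)\to y^*$.

**Remark 1.** The hypotheses of [1, Theorems 2 and 3] imply Assumptions 3 and 4. There the systems are minimal and single-input single-output, $E_i=B_i$, and $d_i$ is a finite sum of sinusoids. Observability of the augmented pair in condition 1) of [1, Theorem 2] gives our rank condition, by the Hautus test at zero.

In the notation of [1], condition 3) of that theorem forces $k_{P_i}C_iB_i=\mathcal B_i^TP_i\mathcal B_i>0$, and hence relative degree one. The proof there also uses positive realness, which excludes zeros in the open right half-plane. Neither restriction is needed here, and no theorem of [1] is used below.

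## IV. Main Results

One rule serves for all three information patterns. Only the signal $e_i(n)$, which stands for the negative gradient at the integer time $n$, changes. It must be available at time $n+1$, before that time's random choices are made.

### A. Strategy-updating Rule with Perfect Information

In this case

$$e_i(n)=-\nabla_{y_i}J_i(y(n)).\tag{2}$$

We describe the rule for one player and omit the index $i$.

Fix a sequence $K_1,K_2,\dots$ in which every rational matrix of every size $(m+\ell)\times(p+\ell)$, $\ell\ge1$, occurs infinitely often. The rule runs in *stages*, the first of which starts at time zero. When stage $j$ starts, at an integer time $T$, set

$$K=K_j,\qquad R=\Big\lceil j+\sup_{t<T}\big(\|u(t)\|+\|y(t)\|\big)\Big\rceil,$$

with $\sup\emptyset=0$, and start a state $z\in\mathbb R^\ell$ at zero.

Within a stage, time is counted from $T$. The letter $k$ denotes local integer time, and $n=T+k$ denotes global time. Only $e$ and the variable $r$ below are indexed by global time. With $\bar y=\mathrm{col}(y,z)$, the control is

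$$\mathrm{col}(u,\dot z)=K\bar y+v,\qquad v(t)=v^d(t)+v^r_k+a_k\xi_k,\quad t\in[k,k+1).\tag{3}$$

Here $a_k=(k+1)^{-1/4}$, and $\xi_k$ is uniform on $\{\pm1\}^{m+\ell}$, drawn independently across times and players. The term $v^d$ rejects the disturbance, and $v^r_k$ moves the strategy.

Put $\Pi=[I_p\ \ 0]$ and $\lambda_k=1+\ln(1+k)$. Let $\mathcal U$ be the set of measurable $\nu:[0,\infty)\to\mathbb R^{m+\ell}$ with $\|\nu(t)\|\le R$. Let $\mathcal M$ be the set of $(p+\ell)\times(m+\ell)$ kernels $C'e^{A't}B'$ such that

$$A'\in\mathbb R^{R\times R},\qquad \|A'\|,\|B'\|,\|C'\|\le R,\qquad \|e^{A't}\|\le Re^{-t/R}\quad(t\ge0).$$

The parameter set is compact, so $\mathcal M$ is compact in $L^1(0,\infty)$ by dominated convergence.

At time $k$, before drawing $\xi_k$, the player performs four steps. All selections are made by fixed deterministic conventions.

**Step 1 (model).** For $1\le l\le k$, define

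$$\hat h_l(s)=\frac1l\sum_{l'=0}^{l-1}a_{l'}^{-1}\bar y(l'+s)\xi_{l'}^T,\qquad s\in[0,1].$$

Let $\mathcal M_k$ consist of those $g'\in\mathcal M$ for which $\|\int_0^{\cdot}g'-\hat h_l\|_{[1]}\le R^2l^{-1/8}$ for all powers of two $l\le k$. If $\mathcal M_k\ne\emptyset$, select $\hat g_k\in\mathcal M_k$, let $\Delta_k$ be the $L^1$ diameter of $\mathcal M_k$, and set

$$H_k=\big\lfloor\min\{\ln(1+k),\Delta_k^{-1/2}\}\big\rfloor,\qquad \hat w_k=\bar y-\hat g_k*v\ \text{ on }[0,k].$$

The sets $\mathcal M_k$ are compact and nested, so $H_k$ is nondecreasing within a stage.

**Step 2 (tests).** If $k\ge1$, check that

- (T1) $\|\bar y\|\le R^2\lambda_k$ on $[0,k]$;
- (T2) $\mathcal M_k\ne\emptyset$;
- (T3) $\|\Pi(\hat g_k*\nu+\hat w_k)\|_{[H_k]}\le R^2$ for some $\nu\in\mathcal U$.

If a test fails, stage $j+1$ starts at once, with $k=0$.

**Step 3 (disturbance rejection).** If $H_k=0$, set $v^d=0$ on $[k,k+1)$. Otherwise select an integer $s_k\in[1,k-H_k]$ minimizing

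$$\frac1s+\max_{0\le\tau\le s}e^{-\tau}\|\hat w_k(k-\tau)-\hat w_k(s-\tau)\|.\tag{4}$$

The record following $s_k$ serves as the forecast. For $\nu\in\mathcal U$, let $\nu^{[k]}$ equal $v^d$ on $[0,k)$ and $\nu(\cdot-k)$ afterwards. Select $\nu_k\in\mathcal U$ minimizing

$$\big\|\Pi\big[(\hat g_k*\nu^{[k]})(k+\cdot)+\hat w_k(s_k+\cdot)\big]\big\|_{[H_k]},\tag{5}$$

and set $v^d=\nu_k(\cdot-k)$ on $[k,k+1)$. A minimizer exists by weak-\* compactness.

**Step 4 (integration of the gradient).** With $r(0)=0$ and $\hat G_k=\Pi\int_0^\infty\hat g_k$, set

$$r(n)=\mathrm{sat}_{\sqrt{H_k}}\Big(r(n-1)+\tfrac1n\,\mathrm{sat}_{\sqrt n}\,e(n-1)\Big),\qquad v_k^r=\mathrm{sat}_{H_k}\big(\hat G_k^+r(n)\big).\tag{6}$$

We write $r(t)=r(\lfloor t\rfloor)$.

Every stage lasts at least one time unit, so solutions exist for all time. Up to any finite time there are only finitely many random outcomes, so no measurability issue arises.

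For the analysis, let $\chi=\mathrm{col}(x,z)$, $\mathcal B=\mathrm{blk}\{B,I\}$, $\mathcal C=\mathrm{blk}\{C,I\}$ and $\mathcal A=\mathrm{blk}\{A,0\}+\mathcal BK\mathcal C$. During a stage,

$$\dot\chi=\mathcal A\chi+\mathcal Bv+\mathrm{col}(Ed,0),\qquad \bar y=\mathcal C\chi=g*v+w.\tag{7}$$

Here $g(t)=\mathcal Ce^{\mathcal At}\mathcal B$, and $w$ is the output that $v=0$ would produce. Put $h(s)=\int_0^sg$.

Suppose that $g\in\mathcal M_k$ and $H_k\ge1$. Then $\|\hat g_k-g\|_{L^1}\le H_k^{-2}$, and $\|v\|\le R+H_k+\sqrt{m+\ell}$ on $[0,k)$. Therefore

$$\sup_{[0,k]}\|\hat w_k-w\|+\sup_{\nu\in\mathcal U,\ t\ge0}\|((\hat g_k-g)*\nu)(t)\|\le cR/H_k,\tag{8}$$

where $c$ depends only on $m+\ell$.

The next two lemmas hold for *any* signals $e_i$ with the stated timing. In particular, the players cannot force one another to switch forever.

**Lemma 3.** *Under Assumption 3, almost surely each player has a last stage. In that stage $\mathcal A$ is Hurwitz, $g\in\mathcal M_k$ for all $k$, and $H_k\to\infty$. Moreover, there is $v^\circ\in\mathcal U$ such that*

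$$Z^\circ:=\Pi(g*v^\circ+w)\in L^2(0,\infty).$$

**Proof.** *1) Estimation error.* Condition on the history of all players up to the start of a given stage. While the stage is running,

$$\bar y(l+s)=b_l(s)+a_lh(s)\xi_l,\qquad s\in[0,1],$$

where $b_l$ is determined before $\xi_l$ is drawn. Fix $\beta\ge1$. If the stage is running on $[l,l+1)$ and $\|b_l\|_{[1]}\le\beta\lambda_{l+1}$, put

$$D_l=a_l^{-1}b_l\xi_l^T+h(\xi_l\xi_l^T-I).$$

Otherwise put $D_l=0$. These are martingale differences in $L^2(0,1)$. They satisfy $\|D_l\|_{[1]}\le c\beta\lambda_kk^{1/4}$ for $l<k$, with $c$ depending only on the system and $K$. Orthogonality and Chebyshev's inequality give

$$\mathbb P\Big(\Big\|\frac1k\sum_{l<k}D_l\Big\|_{[1]}>R^2k^{-1/8}\Big)\le c\beta^2R^{-4}\lambda_k^2k^{-1/4}.\tag{9}$$

Summed over the powers of two, these bounds total at most $c\beta^2R^{-4}$. If the first case of the definition applies for all $l<k$, the average in (9) equals $\hat h_k-h$.

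*2) There is a last stage.* An observer-based controller makes $\mathcal A$ Hurwitz, and so does a nearby rational matrix $K^*$. Consider a stage $j$ with $K_j=K^*$. The constants in this part do not depend on $j$ or on the history.

Writing (1) as $\dot x=(A-OC)x+Bu+Oy+Ed$ shows that $\|\chi(0)\|\le cR$. Hence $\|\chi\|\le cR\lambda_k$ on $[0,k]$, as long as the stage runs. Since $R\ge j$, test (T1) never fails if $j$ is large.

For large $j$ we also have $g\in\mathcal M$, after padding $\mathcal A$ with a block $-I$. Apply (9) with $\beta=cR$. With conditional probability at least $1-cR^{-2}$, the kernel $g$ belongs to every $\mathcal M_k$ computed in this stage. On this event (T2) never fails.

For (T3), take $\nu=\mathrm{col}(u^\circ(T+\cdot),0)$, which lies in $\mathcal U$ for large $j$. Then

$$(g*\nu+w)(t)=\mathcal Ce^{\mathcal At}\big(\chi(0)-\mathrm{col}(x^\circ(T),0)\big),$$

which has $L^2$ norm at most $cR$. On the same event, (8) shows that the norm in (T3) is at most $cR\le R^2$.

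Thus every sufficiently late stage that uses $K^*$ lasts forever with conditional probability at least $1/2$. Since $K^*$ occurs infinitely often, almost surely some stage lasts forever.

*3) Properties of the last stage.* There are countably many stages, so it suffices to fix one and work on the event that it never ends. By (T1), the first case in the definition of $D_l$ always applies if $\beta=R^2+c$. By (9) and the Borel–Cantelli lemma, $\hat h_k\to h$ along the powers of two, almost surely on this event.

By (T2), the nested compact sets $\mathcal M_k$ have a common element. Any such $g'$ satisfies $\int_0^sg'=h(s)$ on $[0,1]$, so $g'=g$ by analyticity. Hence $\bigcap_k\mathcal M_k=\{g\}$, which gives $\Delta_k\to0$ and $H_k\to\infty$.

The triple $(\mathcal A,\mathcal B,\mathcal C)$ is stabilizable and detectable, because static output feedback preserves both properties. Its kernel $g\in\mathcal M$ decays exponentially. Therefore $\mathcal A$ is Hurwitz.

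Finally, (T3) and (8) provide $\nu^k\in\mathcal U$ with $\|\Pi(g*\nu^k+w)\|_{[H_k]}\le R^2+o(1)$. Let $v^\circ\in\mathcal U$ be the weak-\* limit of a subsequence. Along it, $g*\nu^k\to g*v^\circ$ pointwise. Fatou's lemma gives $Z^\circ\in L^2$. ∎

**Lemma 4.** *Under Assumptions 3 and 4, almost surely, for every player,*

$$y_i(t)-r_i(t)\to0,\qquad r_i(n+1)-r_i(n)\to0,\qquad \|r_i(n)\|^2\le\ln(1+n).$$

*If $r_i$ is bounded, then so are $x_i$, $z_i$ and $u_i$.*

**Proof.** Fix an outcome for which Lemma 3 holds, and work in the last stage. Constants may now depend on this outcome. The two claims about $r$ follow from (6), since $H_k$ is nondecreasing.

*1) Forecasts are accurate on fixed horizons.* The signal $w$ is bounded and Lipschitz. The matrices $\mathcal A$ and $\mathrm{blk}\{A-OC,-I\}$ are Hurwitz and differ by $(\mathcal BK+\mathrm{blk}\{O,I\})\mathcal C$. Hence $w$ is predictable, by Assumption 4 and Lemma 1.

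Fix $\epsilon>0$. The functions $\tau\mapsto e^{-\tau}w(l-\tau)$ on $[0,\infty)$, for integers $l\ge1/\epsilon$, form a totally bounded set in the supremum norm. Choose a finite $\epsilon$-net among them. For large $k$ all its indices are at most $k-H_k$. By (8), the minimum of (4) is then at most $2\epsilon+o(1)$.

So this minimum tends to zero. Thus $s_k\to\infty$, and $w(k-\tau)-w(s_k-\tau)\to0$ for each $\tau\ge0$. Any joint subsequential limits of $w(k+\cdot)$ and $w(s_k+\cdot)$ have the same past, and are therefore equal. It follows that

$$w(k+\cdot)-w(s_k+\cdot)\to0\quad\text{locally uniformly.}\tag{10}$$

*2) A fixed horizon nearly determines the infinite-horizon cost.* Define

$$Z_{k,s}^\nu=\Pi\big[(g*\nu^{[k]})(k+\cdot)+w(s+\cdot)\big],\qquad V(k,s,M)=\inf_{\nu\in\mathcal U}\|Z_{k,s}^\nu\|_{[M]}.$$

Then $Z_{k,s}^\nu=Z^\circ(s+\cdot)+\Pi\mathcal C\zeta$, where

$$\dot\zeta=\mathcal A\zeta+\mathcal B\big(\nu-v^\circ(s+\cdot)\big).$$

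The initial value $\zeta(0)$ does not depend on $\nu$. It is the difference of two states reached from zero by inputs bounded by $R$. Hence $\|\zeta\|\le c$, uniformly in $k,s,\nu$. The choice $\nu=v^\circ(s+\cdot)$ shows that $V(k,s,\infty)\le c$.

Given $\nu\in\mathcal U$ and a finite $M\ge1$, let $\psi(\tau)=\max\{0,1-\tau/M\}$ and

$$\nu'=\psi\nu+(1-\psi)v^\circ(s+\cdot)\in\mathcal U .$$

Let $\zeta'$ correspond to $\nu'$. Then $\gamma=\zeta'-\psi\zeta$ satisfies $\gamma(0)=0$ and $\dot\gamma=\mathcal A\gamma-\dot\psi\zeta$. Therefore $\|\gamma\|_{[\infty]}\le cM^{-1/2}$. Since

$$Z_{k,s}^{\nu'}=\psi Z_{k,s}^\nu+(1-\psi)Z^\circ(s+\cdot)+\Pi\mathcal C\gamma,$$

we obtain

$$V(k,s,\infty)\le V(k,s,M)+cM^{-1/2}+\|Z^\circ(s+\cdot)\|_{[\infty]}.\tag{11}$$

Put $W_k=V(k,k,\infty)$. This sequence is bounded, so for each fixed $M$, as $k\to\infty$,

$$W_k^2\le V(k,k,M)^2+cM^{-1/2}+o(1),\tag{12}$$

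with $c$ independent of $M$.

*3) The disturbance is rejected.* By (8), the quantity (5) differs from $\|Z_{k,s_k}^\nu\|_{[H_k]}$ by $o(1)$, uniformly in $\nu$. Fix integers $M,M'\ge1$. Using in turn (10), the optimality of $\nu_k$, (11), and (10) again, we find

$$\begin{aligned}\|Z_{k,k}^{\nu_k}\|_{[M']}&\le\|Z_{k,s_k}^{\nu_k}\|_{[H_k]}+o(1)\le V(k,s_k,\infty)+o(1)\\&\le V(k,s_k,M)+cM^{-1/2}+o(1)\le W_k+cM^{-1/2}+o(1).\end{aligned}$$

Since $M$ is arbitrary, $\|Z_{k,k}^{\nu_k}\|_{[M']}\le W_k+o(1)$ for each $M'$.

Let $Z=\Pi(g*v^d+w)$ and $S_k=\int_k^{k+1}\|Z\|^2$. On $[0,1]$ the function $Z_{k,k}^{\nu_k}$ equals $Z(k+\cdot)$. Its shift by one time unit is $Z_{k+1,k+1}^{\nu_k(1+\cdot)}$. Taking $M'=M+1$ therefore gives

$$S_k+V(k+1,k+1,M)^2\le W_k^2+o(1).$$

By (12), and again because $M$ is arbitrary,

$$S_k+W_{k+1}^2\le W_k^2+o(1).\tag{13}$$

The errors in (13) need not be summable, so we sum over only $M$ steps. The input actually applied, $v^d(k+\cdot)$, belongs to $\mathcal U$. Hence $V(k,k,M)^2\le\sum_{l=k}^{k+M-1}S_l$. Together with (12) and (13), this yields

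$$\sum_{l=k}^{k+M-1}S_l+W_{k+M}^2\le W_k^2+o(1)\le\sum_{l=k}^{k+M-1}S_l+cM^{-1/2}+o(1).$$

Thus $\limsup_kW_k^2\le cM^{-1/2}$ for every $M$, and so $W_k\to0$. By (13), $S_k\to0$. Since $Z$ is Lipschitz, $Z(t)\to0$.

*4) The output follows $r$.* The static gain $G=\Pi\int_0^\infty g$ has full row rank. Indeed, for any $\bar r\in\mathbb R^p$, Assumption 3 gives $\bar x,\bar u$ with $A\bar x+B\bar u=0$ and $C\bar x=\bar r$. Then $G$ maps $\mathrm{col}(\bar u,0)-K\,\mathrm{col}(\bar r,0)$ to $\bar r$.

Consequently $\hat G_k^+=G^++O(H_k^{-2})$. Since $\|r(n)\|\le\sqrt{H_k}$, the saturation in $v_k^r$ is eventually inactive, and $v_k^r=G^+r(n)+o(1)$. By (7),

$$y=Z+\Pi g*(v-v^d).$$

As $a_k\to0$, (F1) gives $y-r\to0$. If $r$ is bounded, so is $v$, and then $\chi$ and $u$ are bounded because $\mathcal A$ is Hurwitz. ∎

**Theorem 1.** *Under Assumptions 1–4, the rule (3)–(6) with the signals (2) solves the NE seeking problem.*

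**Proof.** Fix an outcome for which Lemmas 3 and 4 hold. For later use, we assume only that

$$e(n)=-\phi(y(n))+o(1).\tag{14}$$

Write $\tilde y=y-y^*$ and $\tilde r=r-y^*$. We first show that, for every profile $y$,

$$\tilde y_i^T\phi_i(y)\ge\|\phi_i(y)\|-c(1+\|\tilde y\|^2).\tag{15}$$

Take a unit vector $b$ with $b^T\phi_i(y)=\|\phi_i(y)\|$, and let $y'=(y_i^*+b,y_{-i})$. Monotonicity gives $(\tilde y_i-b)^T(\phi_i(y)-\phi_i(y'))\ge0$. Also,

$$\|\phi_i(y')\|\le\|F_i(y_i^*+b,0)\|+\theta\|\sigma(y')\|\le c(1+\|\tilde y\|).$$

These two inequalities prove (15).

Now evaluate all signals at a large integer $n$, and put $q_i=-\mathrm{sat}_{\sqrt{n+1}}\,e_i(n)$. This vector is $\phi_i(y)+o(1)$ multiplied by a number in $(0,1]$. Summing (15) with these factors gives

$$\tilde y^Tq\ge\|q\|-c(1+\|\tilde y\|^2).\tag{16}$$

We claim that also

$$\tilde y^Tq\ge\mu\|\tilde y\|^2-o(1)(1+\|\tilde y\|^2).\tag{17}$$

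If no $q_i$ is saturated, this follows from strong monotonicity. Otherwise $\|q\|\ge\sqrt{n+1}$, while $\|\tilde y\|^2=O(\ln n)$ by Lemma 4. In that case (17) follows from (16).

For large $n$, the outer ball in the update of $r_i$ contains $y_i^*$. Projections are nonexpansive, so

$$\|\tilde r(n+1)\|^2\le\|\tilde r-\alpha_nq\|^2\le\|\tilde r\|^2-2\alpha_n\big(\tilde y^Tq-\epsilon_n\|q\|\big),$$

where $\epsilon_n=\|y-r\|+\alpha_n\|q\|/2\to0$. By (16) and (17),

$$\tilde y^Tq-\epsilon_n\|q\|\ge(1-\epsilon_n)\tilde y^Tq-c\epsilon_n(1+\|\tilde y\|^2)\ge\tfrac\mu2\|\tilde r\|^2-o(1).$$

Hence $\|\tilde r(n+1)\|^2\le(1-\mu\alpha_n)\|\tilde r(n)\|^2+o(\alpha_n)$. By (F2), $r\to y^*$. Lemma 4 completes the proof. ∎

### B. Strategy-updating Rule with Imperfect Information

Now the aggregate is not observed. The players run the proportional-integral estimator of [24], in the form used in [1], on their physical outputs:

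$$\begin{aligned}\delta\dot\eta_i&=-\eta_i-\sum_{j\in\mathcal N_i}(\eta_i-\eta_j)-\sum_{j\in\mathcal N_i}(\omega_i-\omega_j)+Ny_i,\\ \delta\dot\omega_i&=\sum_{j\in\mathcal N_i}(\eta_i-\eta_j),\qquad\qquad e_i(n)=-F_i(y_i(n),\eta_i(n)).\end{aligned}\tag{18}$$

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\mathcal G$ be connected and undirected. For every $\delta>0$ and all $\eta(0),\omega(0)$, the rule (3)–(6) with (18) solves the NE seeking problem. Moreover, $\eta_i(t)\to\sigma(y^*)$ almost surely for every $i$.*

**Proof.** In each of the $p$ coordinates, $(\eta,Q^T\omega)$ is the state of a linear system with input $y$ and Hurwitz matrix $\Xi/\delta$. For constant $y$, its equilibrium satisfies $L\eta=0$ and $\sum_i\eta_i=N\sigma(y)$. Thus its static gain maps $y$ to $\eta_i=\sigma(y)$.

Lemma 4 holds whatever the signals $e_i$ are. Together with (F1), it gives $\eta_i(t)-\sigma(y(t))\to0$ almost surely. Since $F_i(y_i,\cdot)$ is $\theta$-Lipschitz, (14) holds, and the proof of Theorem 1 applies. Finally, $\eta$ and $Q^T\omega$ are bounded and $\sum_i\omega_i$ is constant, so $\omega$ is bounded. ∎

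### C. Strategy-updating Rule with Cost Measurements Only

Suppose that player $i$ observes only $y_i(t)$ and the number $J_i(y(t))$. The probe in (3) can also be used to estimate the gradient. With the quantities of its current stage and $\hat P(s)=\Pi\int_0^s\hat g_k$, the player sets

$$e_i(n)=-\frac1{a_k}\Big(\int_0^1\hat P\hat P^Tds\Big)^{+}\int_0^1\hat P(s)\,\xi_k\,J_i(y(n+s))\,ds.\tag{19}$$

**Theorem 3.** *Let Assumptions 3 and 4 hold. Suppose that $\phi$ is strongly monotone and that each $J_i$ has a globally Lipschitz gradient on $\mathbb R^{Np}$. Then the rule (3)–(6) with (19) solves the NE seeking problem. The game need not be aggregative.*

**Proof.** Let $\mathbb E_n$ denote expectation given all draws made before time $n$. For $s\in[0,1]$, write

$$y_j(n+s)=b_j(s)+a^jP_j(s)\xi^j .$$

Here $a^j$, $\xi^j$ and $P_j=\Pi h$ are the current amplitude, probe and step response of player $j$. Only the probes are random under $\mathbb E_n$.

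Fix an outcome for which Lemmas 3 and 4 hold. For large $n$ the functions $P_j$ no longer change, and $a^j\sim n^{-1/4}$. Also, $b(s)-r(n)\to0$ and $\hat P_j(s)\to P_j(s)$, uniformly in $s$.

The matrix $\int_0^1P_iP_i^Tds$ is invertible. Indeed, if $\zeta^TP_i=0$ on $[0,1]$, then $\zeta^T\Pi g\equiv0$ by analyticity. This gives $\zeta^TG=0$, and so $\zeta=0$.

Expand $J_i$ to first order at $b(s)$. The probes are independent, centered and have identity covariance, so

$$\frac1{a^i}\mathbb E_n\big[\xi^iJ_i(y(n+s))\big]=P_i(s)^T\phi_i(b(s))+O(n^{-1/4}).$$

Since $\phi$ is Lipschitz, substitution in (19) gives

$$\|\mathbb E_ne(n)+\phi(r(n))\|\le o(1)\,(1+\|\tilde r(n)\|).$$

Next, $|J_i(y)|\le c(1+\|y\|^2)$ and $\|b(s)\|^2=O(\ln n)$. Hence $\|e(n)\|=O(n^{1/4}\ln n)$, uniformly over the values of the current probes. The inner saturation in (6) is therefore eventually inactive.

The martingale differences $X_n=2\alpha_n\tilde r(n)^T(e(n)-\mathbb E_ne(n))$ have conditional variances $O(n^{-3/2}\ln^3n)$. By (F3), $\sum X_n$ converges almost surely. Nonexpansiveness and strong monotonicity give, for large $n$,

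$$\|\tilde r(n+1)\|^2\le\|\tilde r(n)+\alpha_ne(n)\|^2\le(1-\mu\alpha_n)\|\tilde r(n)\|^2+X_n+o(\alpha_n).$$

Apply (F2) to $U_n=\|\tilde r(n)\|^2+\sum_{l\ge n}X_l$. It gives $r\to y^*$, and Lemma 4 completes the proof. ∎

### D. Necessity of the Assumptions

The costs $\|y_i-y_i^*\|^2$ show that any vector can be an equilibrium strategy. This leads to the following converse for Assumption 3.

**Proposition 1.** *Let $(A,B)$ be stabilizable. Suppose that, for every $\bar r\in\mathbb R^p$, system (1) has a bounded solution $(x,u)$ with $y\to\bar r$. Then condition 2) of Assumption 3 holds. If $d$ is Bohr almost periodic, condition 3) holds as well.*

**Proof.** Subtract the solutions for $\bar r$ and $0$, average over $[0,t]$, and let $t\to\infty$ along a subsequence. This gives $A\bar x+B\bar u=0$ and $C\bar x=\bar r$. Since $[A\ \ B]$ has full row rank, 2) follows.

For 3), shift the solution for $0$ by times $t_n\to\infty$ with $d(t_n+\cdot)\to d$ uniformly. Along a subsequence, the states converge locally uniformly and the inputs converge weak-\*. The limit is a bounded solution with zero output. ∎

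Thus, for stabilizable and detectable systems with almost periodic disturbances, the rule succeeds in all the games considered whenever any controller does, even one that knows the model and the future.

We turn to Assumption 4. For $\kappa>0$, consider a player with cost $y^2$ and dynamics

$$\dot x_1=-x_1-(1+\kappa)x_2+u+d,\qquad \dot x_2=-x_2+u,\qquad y=x_1.\tag{20}$$

Given a bounded Lipschitz function $w'$, take $d=\dot w'+w'$ and $x(0)=\mathrm{col}(w'(0),0)$. Then $y-w'$ is the zero-state response of $(s-\kappa)/(s+1)^2$ to $u$. A *causal rule* is any possibly randomized output feedback under which $u|_{[0,t]}$ is determined by $w'|_{[0,t]}$ and the random seed.

**Theorem 4.** *Let $w$ be a bounded Lipschitz scalar signal. Let $\mathcal W$ be the set of bounded Lipschitz $w'$ with $\mathcal L(w')\subseteq\mathcal L(w)$. The following are equivalent.*

1) *The signal $w$ is predictable.*

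2) *For every $\kappa>0$ there is a causal rule, which may depend on $\kappa$ and $w$, such that for every $w'\in\mathcal W$, almost surely $x$ is bounded and $y\to0$.*

**Proof.** *Sufficiency:* System (20) is stable and has nonzero static gain. Condition 3) of Assumption 3 holds with

$$x_1^\circ=0,\qquad x_2^\circ(t)=\int_0^\infty e^{-\kappa\tau}d(t+\tau)d\tau,\qquad u^\circ=(1+\kappa)x_2^\circ-d.$$

With $O=0$, the signal in Assumption 4 can be taken to be $w'$, which is predictable if $w$ is. Theorem 1 applies.

*Necessity:* Suppose that distinct $a,b\in\mathcal L(w)$ agree on $(-\infty,0]$. Write $\Lambda(f)=\int_0^\infty e^{-\kappa\tau}f(\tau)d\tau$. By uniqueness of the Laplace transform, we can choose $\kappa>0$ with $|\Lambda(a)-\Lambda(b)|=2\epsilon>0$. Assume that a rule as in 2) exists for this $\kappa$.

The variable $q=(x_2-y+w')/(1+\kappa)$ satisfies $\dot q=\kappa q+y-w'$. It is almost surely bounded, so $q(t)=\Lambda((w'-y)(t+\cdot))$. Let $m_t(w')$ be the lower median of $q(t)$. It depends only on $w'|_{[0,t]}$. Since $y\to0$ almost surely,

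$$m_t(w')-\Lambda(w'(t+\cdot))\to0\qquad\text{for all }w'\in\mathcal W.\tag{21}$$

We construct a signal that violates (21). Start from $w^0=w$ and $t_0=\tau_0=0$. Suppose that $w^{n-1}(t)=w(t+\tau_{n-1})$ for $t\ge t_{n-1}+1$. Choose $s_a,s_b\ge2n$ such that

- $w(s_a+\cdot)$ and $w(s_b+\cdot)$ are within $1/n$ of $a$ and $b$, respectively, on $[-n,n]$;
- $t_n:=s_a-\tau_{n-1}\ge t_{n-1}+2n$.

Choose $f_n\in\{a,b\}$ with $|\Lambda(f_n)-m_{t_n}(w^{n-1})|\ge\epsilon$. Let $s$ be the corresponding one of $s_a,s_b$, and put $\tau_n=s-t_n$. Define $w^n=w^{n-1}$ on $[0,t_n]$, and for $t\ge t_n$ define

$$w^n(t)=w(t+\tau_n)+\big(w(s_a)-w(s)\big)\max\{0,1-t+t_n\}.$$

The pointwise limit $w'$ is bounded and Lipschitz. Because $a$ and $b$ have the same past,

$$|w'(t)-w(t+\tau_n)|\le2/n\quad\text{and}\quad t+\tau_n\ge n\qquad\text{on }[t_n-n,t_{n+1}].$$

Every sufficiently late window of a given length lies in one of these intervals. Hence $\mathcal L(w')\subseteq\mathcal L(w)$, that is, $w'\in\mathcal W$.

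On $[0,n]$ we have $|w'(t_n+\cdot)-f_n|\le3/n$, so $\Lambda(w'(t_n+\cdot))-\Lambda(f_n)\to0$. But $m_{t_n}(w')=m_{t_n}(w^{n-1})$ is at distance at least $\epsilon$ from $\Lambda(f_n)$. This contradicts (21). ∎

**Remark 2.** Theorem 4 concerns the class of general linear systems. Particular systems can tolerate more. For example, integrator chains with measured states admit rejection of arbitrary bounded matched disturbances [7].

**Remark 3.** Theorems 1–3 determine what prior information is needed, and they do not provide an efficient design. The rule stores its past measurements, searches a nonconvex model set, and may have very large transients. We claim almost sure convergence and boundedness. We claim neither Lyapunov stability nor a rate, and in particular the convergence of $\eta$ in Theorem 2 is only asymptotic.

## V. Examples

The hypotheses are checked analytically in two examples. No simulations are reported. Both use the market costs

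$$J_i(y)=\rho_i(y_i-b_i)^2-(c_0-c_1\sigma(y))y_i,\qquad \rho_i,c_1>0.$$

The Jacobian of $\phi$ is $\mathrm{diag}(2\rho_i+c_1)+c_1\mathbf 1\mathbf 1^T$, which is positive definite. All our assumptions on the game therefore hold.

### A. Double Integrators with Chaotic Disturbances

Let $\ddot y_i=k_i(u_i+d_i)$, where $k_i\ne0$ has unknown size and sign. Let $d_i$ be a square wave of unknown period plus a coordinate of a trajectory of the Lorenz system with unknown positive parameters.

The Lorenz system is polynomial and its forward trajectories are bounded, so Lemma 2 gives Assumption 4. The player's system is minimal, has no zeros and has $E_i=B_i$, so Assumption 3 holds. Theorems 1–3 apply. Since $C_iB_i=0$, condition 3) of [1, Theorem 2] cannot be met here, even with $d_i=0$.

### B. Hydroelectric Units in an Electricity Market

A standard linearized governor and water turbine has the transfer function

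$$\frac{1-T_ws}{(1+T_gs)(1+T_ws/2)},\qquad T_g,T_w>0,$$

from $u_i+d_i$ to the output power. It has a zero in the right half-plane, but none at the origin. Let $T_g,T_w$ be unknown, and let $d_i(t)=\sum_{l\ge1}l^{-2}\sin(\Omega_{il}t)$ with arbitrary unknown frequencies.

A minimal realization satisfies Assumption 3. The disturbance is almost periodic, so Assumption 4 holds. By Theorem 3, units that observe only their own power and cost reach the market equilibrium almost surely.

## VI. Conclusion

NE seeking with exact disturbance rejection has been shown to need no model of the players' linear dynamics and no model of the disturbances. One output-feedback rule covers perfect information, imperfect information and cost measurements alone. For stabilizable and detectable systems, its solvability conditions are necessary when the disturbances are almost periodic. Its predictability condition is sharp in the sense of Theorem 4.

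Three questions remain open here: 1) whether the randomization can be removed; 2) which classes of disturbances admit rules with bounded memory and explicit rates; 3) whether the results extend to players whose dynamics are physically coupled.
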